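# A SHORT PROOF OF THE MONOTONE SELECTION CRITERION FOR CONVEX VECTOR FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $R^m$ be ordered by a closed pointed convex cone. Luc, Tan and Tinh proved that a function from an open convex subset of $R^n$ to $R^m$, upper semicontinuous with respect to the cone, is convex if and only if its local subdifferential has a monotone selection. A short proof of this theorem is given. A subgradient is assembled by linear algebra from the lexicographically greatest subgradients of the scalarizations, and the converse is obtained by maximizing one real function on a segment. The proof also shows that the cone need not be pointed and that the selection need not be monotone.

*Key words and phrases.* Convex vector function, subdifferential, lexicographic order, monotone selection.

## 1. INTRODUCTION

A real convex function has a subgradient at each interior point of its domain, and its subgradients form a monotone map. For functions with values in a space ordered by a cone $C$, even the first statement needs a new argument. Each functional $\xi$ that is nonnegative on $C$ turns a convex vector function $f$ into a real convex function $\xi f$, which has subgradients. The difficulty is to choose these subgradients so that they depend linearly on $\xi$.

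Luc, Tan and Tinh [1, Theorem 5.6] proved, for a closed pointed cone, that an upper semicontinuous vector function on an open convex subset of $R^n$ is convex exactly when its local subdifferential has a monotone selection. Their subgradients come from local Lipschitz continuity, Rademacher's theorem and the calculus of Clarke's generalized Jacobian. For the converse they extend a local subgradient inequality along a segment by means of monotonicity.

Subgradients can be constructed in other ways. Fel'dman [4] and Borwein [5, 6] build them from successive directional minorants or derivatives; see Németh [7] for an account. The closest precedent for the approach below is Zowe [3], whose argument, as I recall it, also works with the scalarizations and uses an interior point of the polar cone together with exposed points of a scalar subdifferential.

The aim of this note is to prove the theorem of [1] with less. The lexicographically greatest subgradient of a real convex function is additive in the function, so it provides the linear choice at once. No continuity theorem for $f$, point of differentiability, iterated derivative, exposed point or interior point of the polar cone is needed. Only three textbook facts are quoted in the proof: the bipolar theorem, and the existence theorem and sum rule for subgradients of *real* convex functions. No result of [1] is used.

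The two devices involved are not new. Lexicographic maxima are known additive selections of compact convex sets [8]; see [9] for linear selections in general. The maximum argument in the converse is the classical one for second differences [11, Chapter I, §10], and related scalar criteria by local support are studied in [10]. What is offered here is their combination into a short proof.

Section 2 fixes the notation and records the quoted facts. Subgradients are constructed in Section 3, and the criterion is proved in Section 4.

## 2. PRELIMINARIES

Throughout, $C\subseteq R^m$ is a closed convex cone, not necessarily pointed, and $u\succeq v$ means $u-v\in C$. We write $L(R^n,R^m)$ for the space of linear maps and put
$$C'=\{\xi\in L(R^m,R):\ \xi(c)\ge 0 \text{ for all } c\in C\}.$$
Compositions with $\xi$ are written $\xi f$ and $\xi A$. The bipolar theorem [2, Theorem 14.1] states that

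$$u\in C\iff \xi(u)\ge 0\ \text{ for all }\xi\in C'. \tag{1}$$

Let $D\subseteq R^n$ be convex and $f:D\to R^m$. The function $f$ is *convex* if
$$(1-t)f(x)+tf(y)\succeq f((1-t)x+ty)\qquad (x,y\in D,\ 0<t<1).$$
Its *subdifferential* $\partial f(x)$ at $x\in D$ consists of the maps $A\in L(R^n,R^m)$ such that

$$f(y)-f(x)\succeq A(y-x) \tag{2}$$

for all $y\in D$. Its *local subdifferential* $\partial_Lf(x)$ consists of the maps $A$ for which (2) holds for all $y\in D$ in some neighborhood of $x$, which may depend on $A$. Thus $\partial f(x)\subseteq\partial_Lf(x)$. For real functions the cone is always $[0,\infty)$.

A *selection* of $\partial_Lf$ is a map $\rho$ with $\rho(x)\in\partial_Lf(x)$ for every $x\in D$. It is *monotone* if $(\rho(x)-\rho(y))(x-y)\succeq0$ for all $x,y\in D$.

As in [1], $f$ is *upper semicontinuous* if, for each $x\in D$ and each neighborhood $W$ of $f(x)$, one has $f(y)\in W-C$ for all $y\in D$ near $x$. In that case $\xi f$ is upper semicontinuous in the usual sense for every $\xi\in C'$. Indeed, for $\varepsilon>0$ the set $W=\{w:\xi(w)<\xi f(x)+\varepsilon\}$ satisfies $W-C\subseteq W$.

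**Lemma 2.1.** *The function $f$ is convex if and only if $\xi f$ is convex for all $\xi\in C'$. Moreover, $A\in\partial f(x)$ if and only if $\xi A\in\partial(\xi f)(x)$ for all $\xi\in C'$.*

*Proof.* Apply (1) to the difference of the two sides in each defining inequality. $\square$

**Lemma 2.2.** *Let $g,h:D\to R$ be convex and $x\in\operatorname{int}D$. Then $\partial g(x)$ is nonempty, convex and compact, and*
$$\partial(\alpha g+\beta h)(x)=\alpha\,\partial g(x)+\beta\,\partial h(x)\qquad(\alpha,\beta\ge0).$$

*Proof.* These are Theorems 23.4 and 23.8 of [2], applied to the functions extended by $+\infty$ outside $D$. The rule $\partial(\alpha g)(x)=\alpha\,\partial g(x)$ follows from the definition; for $\alpha=0$ it uses $x\in\operatorname{int}D$. $\square$

## 3. SUBDIFFERENTIAL

Fix $x\in\operatorname{int}D$ and a basis $v_1,\dots,v_n$ of $R^n$. Order the functionals $a\in L(R^n,R)$ lexicographically by their coordinates $(a(v_1),\dots,a(v_n))$. Every nonempty compact set of functionals has a greatest element: maximize $a(v_1)$, then maximize $a(v_2)$ among the maximizers, and so on. For a convex function $g:D\to R$ we may therefore define
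$$s(g)=\max\partial g(x).$$

**Lemma 3.1.** *If $g,h:D\to R$ are convex and $\alpha,\beta\ge0$, then $s(\alpha g+\beta h)=\alpha s(g)+\beta s(h)$.*

*Proof.* Lexicographic inequalities can be added and multiplied by nonnegative numbers. Hence $\alpha s(g)+\beta s(h)$ is the greatest element of $\alpha\,\partial g(x)+\beta\,\partial h(x)$. By Lemma 2.2 this set is $\partial(\alpha g+\beta h)(x)$. $\square$

**Theorem 3.2.** *Let $f:D\to R^m$ be convex and $x\in\operatorname{int}D$. There is $A\in L(R^n,R^m)$ with $\xi A=s(\xi f)$ for all $\xi\in C'$. In particular, $\partial f(x)\ne\emptyset$.*

*Proof.* Choose $\xi_1,\dots,\xi_r\in C'$ forming a basis of the linear span of $C'$. Since they are independent, the equations $\xi_iA=s(\xi_if)$, $i=1,\dots,r$, have a solution $A$.

Let $\xi\in C'$. Expand it in this basis and move the negative terms to the left:
$$\xi+\sum_i\alpha_i\xi_i=\sum_i\beta_i\xi_i,\qquad \alpha_i,\beta_i\ge0.$$
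Composing with $f$ and applying Lemma 3.1, we get
$$s(\xi f)+\sum_i\alpha_i\,\xi_iA=\sum_i\beta_i\,\xi_iA.$$
Thus $\xi A=s(\xi f)\in\partial(\xi f)(x)$, and Lemma 2.1 gives $A\in\partial f(x)$. $\square$

Section 4 needs nothing more. By varying the basis $v_1,\dots,v_n$ one also recovers the scalarization formula [1, Theorem 4.6], again without pointedness.

**Corollary 3.3.** *Let $f:D\to R^m$ be convex and let $x$ lie in the relative interior of $D$. Then $\partial f(x)\neq\emptyset$. If $\xi\in C'$, and either $x\in\operatorname{int}D$ or $\xi\ne0$, then*
$$\partial(\xi f)(x)=\{\xi A:\ A\in\partial f(x)\}.$$

*Proof.* Put $K=\partial(\xi f)(x)$. The set on the right is a convex subset of $K$.

Suppose first that $x\in\operatorname{int}D$. The compact convex set $K$ is the convex hull of its extreme points [2, Corollary 18.5.1]. By Theorem 3.2 it is therefore enough to show that each extreme point $e$ equals $\max K$ for some basis.

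Set $K_0=K$. If $K_{j-1}\neq\{e\}$, then $e$ is a relative boundary point of $K_{j-1}$. So there is $v_j$ such that $a\mapsto a(v_j)$ is nonconstant on $K_{j-1}$ and attains its maximum there at $e$ [2, Corollary 11.6.2]. Let $K_j$ be the set of maximizers. The vector $v_j$ is independent of $v_1,\dots,v_{j-1}$, because evaluation at each of those is constant on $K_{j-1}$. Hence $K_j=\{e\}$ for some $j\le n$, and any basis beginning with $v_1,\dots,v_j$ will do.

In general, translate so that $x=0$ and let $V$ be the span of $D$. Then $x$ is interior to $D$ in $V$, and a linear map on $R^n$ is a subgradient exactly when its restriction to $V$ is one. This gives $\partial f(x)\ne\emptyset$. If $\xi\ne0$ and $a\in K$, the first case gives a subgradient $B:V\to R^m$ with $\xi B=a|_V$. Take a projection $P$ of $R^n$ onto $V$ and a vector $w$ with $\xi(w)=1$. The map $Av=BPv+a(v-Pv)\,w$ extends $B$ and satisfies $\xi A=a$. $\square$

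## 4. MONOTONICITY OF THE SUBDIFFERENTIAL

For a pointed cone, the equivalence of i) and ii) below is Theorem 5.6 of [1].

**Theorem 4.1.** *Let $C\subseteq R^m$ be a closed convex cone, let $D\subseteq R^n$ be open and convex, and let $f:D\to R^m$ be upper semicontinuous with respect to $C$. The following conditions are equivalent:*

i) *$f$ is convex;*

ii) *$\partial_Lf$ has a monotone selection;*

iii) *$\partial_Lf(x)\ne\emptyset$ for every $x\in D$.*

*Proof.* i) $\Rightarrow$ ii). By Theorem 3.2 we can choose $\rho(x)\in\partial f(x)\subseteq\partial_Lf(x)$ for each $x\in D$. Adding
$$f(y)-f(x)\succeq\rho(x)(y-x)\quad\text{and}\quad f(x)-f(y)\succeq\rho(y)(x-y)$$
gives $(\rho(x)-\rho(y))(x-y)\succeq0$.

ii) $\Rightarrow$ iii) is immediate.

iii) $\Rightarrow$ i). Fix $x,y\in D$ and $\xi\in C'$. For $t\in[0,1]$ put $z_t=(1-t)x+ty$ and
$$\varphi(t)=\xi\big(f(z_t)-(1-t)f(x)-tf(y)\big).$$
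By Lemma 2.1 it suffices to show that $\varphi\le0$. Since $\varphi$ is upper semicontinuous, its maximum points form a nonempty compact set. Let $\tau$ be the largest of them.

Suppose that $\varphi(\tau)>0$. Then $0<\tau<1$, since $\varphi(0)=\varphi(1)=0$. Take $A\in\partial_Lf(z_\tau)$. For small $\delta>0$,
$$f(z_{\tau\pm\delta})-f(z_\tau)\succeq\pm\,\delta A(y-x).$$
Adding these two inequalities and applying $\xi$, we obtain
$$\varphi(\tau+\delta)+\varphi(\tau-\delta)\ge2\varphi(\tau).$$
But $\varphi(\tau-\delta)\le\varphi(\tau)$ and $\varphi(\tau+\delta)<\varphi(\tau)$ by the choice of $\tau$. This contradiction proves the theorem. $\square$

Upper semicontinuity cannot be omitted. The real function equal to $0$ on $(-\infty,0]$ and to $1$ on $(0,\infty)$ is not convex, although $\rho\equiv0$ is a monotone selection of its local subdifferential.

Closedness of $C$ cannot be omitted either. Order $R^2$ lexicographically, and let $f(t)=(0,-\sqrt{-t}\,)$ for $t\le0$ and $f(t)=(t^2,0)$ for $t>0$. This function is continuous. It is convex, because both components are convex on $(-\infty,0]$ and the first satisfies the strict convexity inequality on every other segment. A local subgradient $(a,b)$ at $0$ would have $a=0$ and $-\sqrt{-t}\ge bt$ for all $t<0$ near $0$, which is impossible.
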